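# THE COST OF UNIFYING GLOBAL AND LOCAL SPARSITY IN GAUSSIAN VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large a coefficient function must be before an estimator that respects the true zero regions can select it. The setting is a longitudinal varying coefficient model with a fixed number of covariates, a regular random design, boundedly many visits per subject, and correlated Gaussian errors of constant variance. The coefficients lie in a known Hölder ball of order $s>1/4$, and all guarantees are uniform over that ball. If only global sparsity is required, the smallest selectable $L_2$-norm has the classical order $n^{-2s/(4s+1)}$. We prove that, at a fixed small error probability, requiring local sparsity as well raises this order to exactly $(n\log n)^{-s/(2s+1)}$. Thus, every procedure that unifies the two types of sparsity loses a polynomial factor, although selection remains possible below the minimax estimation rate. Our bounds match for every tolerance on the location of the zero regions, and for error probabilities down to any fixed power of $1/n$. For $s\le1$, a homogeneous design, independent errors of known variance, and error probabilities tending to zero at most polynomially fast, we also obtain the exact constant.

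**Key words and phrases:** Domain selection, functional sparsity, group bridge, longitudinal data, minimax lower bound.

## 1. Introduction

We consider the limits of simultaneous variable and domain selection in the varying coefficient model

$$y(t)=\boldsymbol x^T(t)\boldsymbol\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

where $\boldsymbol\beta=(\beta_1,\ldots,\beta_p)^T$ is smooth and each of $n$ subjects is observed at a few times. In the terminology of Wang and Kai (2015), a coefficient has *global sparsity* when it vanishes identically and *local sparsity* when it vanishes on some intervals.

Tu, Park and Wang (2020) treated the first notion as a special case of the second, and addressed both with one group bridge penalty. For fixed coefficients with bounded second derivatives, they gave conditions under which their estimator converges at rate $n^{-2/5}$ and vanishes on the zero regions with probability tending to one. Related procedures were studied by Kong, Bondell and Wu (2015), Wang et al. (2023), and Bodelet et al. (2026). These works analyze particular estimators, and leave open whether the unification has a cost.

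There is a reason to expect one. A procedure concerned only with global sparsity can retain a covariate by pooling weak evidence from the whole domain. A locally sparsistent estimator can retain it only by being nonzero somewhere, and so must name a time at which the covariate is active. We ask how large $\|\beta_i\|_2$ must be for this to be possible.

Two neighboring problems are well understood. Testing whether a function of smoothness $s$ is zero requires an $L_2$-norm of order $n^{-2s/(4s+1)}$ (Ingster (1993)); see Kim (2026) for the dependence on the error probabilities. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) built optimal variable selectors from such tests. In the supremum norm, the critical order is $(\log n/n)^{s/(2s+1)}$ (Lepski and Tsybakov (2000)), and the multiscale test of Dümbgen and Spokoiny (2001) also locates signals of that size.

In multiple testing, the requirement that a global rejection come with an individual rejection is called consonance (Romano, Shaikh and Wolf (2011)). For sparse normal mixtures, Cai and Sun (2017) found the boundary for discovering some of the signals, and Donoho and Jin (2004) and Li and Fithian (2020) studied the power of the largest statistic. Those boundaries concern rare signals, whereas the hardest functions in our problem are weak and active on a fixed fraction of the domain. To our knowledge, the threshold for our problem has not been determined.

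We work with fixed $p$, a regular design, Gaussian errors of constant variance, and a known Hölder ball, and obtain three results.

1. For $s>1/4$, we find the minimax selection threshold up to constants, jointly in $n$, a location tolerance $\delta\in[0,1]$, and a small error probability $\alpha\ge n^{-a}$. For fixed $\alpha$, it moves from $n^{-2s/(4s+1)}$ under global sparsity alone to $(n\log n)^{-s/(2s+1)}$ under full functional sparsity.
2. For $s\le1$, $\delta=0$, and $\alpha\to0$ in the same range, we find the exact constant under a homogeneous design with independent errors of known variance.
3. With knots of order $n^{1/5}$ in number and the sparsistency tuning of Tu, Park and Wang (2020), the group bridge misses coefficients of size $n^{-3/10}$. For their smoothness class, this can be improved to $(n\log n)^{-2/5}$ and no further.

The rate $(n\log n)^{-s/(2s+1)}$ also arises in estimating nonsmooth norms, where it comes from polynomial approximation (Han, Jiao and Mukherjee (2020)). Here it comes from the sensitivity of Gaussian tails to small shifts.

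Section 2 defines the threshold and constructs an estimator. Section 3 states the results. The assumptions and all proofs are in the Supplementary Material, which follows the main text.

## 2. Methodology

The observations from (1.1) are

$$y_{kl}=\boldsymbol x_{kl}^T\boldsymbol\beta(t_{kl})+\epsilon_{kl},\qquad l=1,\ldots,n_k,\quad k=1,\ldots,n,$$

and $N=\sum_kn_k$. Put $J=\lceil s\rceil$. Each $\beta_i$ belongs to the class $\mathcal H=\mathcal H(s,L)$ of functions satisfying

$$|f^{(J-1)}(t)-f^{(J-1)}(t')|\le L|t-t'|^{s-J+1},\qquad t,t'\in[0,1].$$

A bounded second derivative corresponds to $s=2$. Estimators have right-continuous paths and may be randomized.

### 2.1. Sparsistency and the selection threshold

Let $\mathcal S(f)=\{t:f(t)\ne0\}$, and let $\mathcal C(f)$ be its closure. For $\delta\in[0,1]$, let $\mathcal C_\delta(f)$ be the set of points within distance $\delta$ of $\mathcal C(f)$. This set is empty when $f\equiv0$. We call $\widehat{\boldsymbol\beta}$ *$(\delta,\alpha)$-sparsistent* if

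$$\inf_{\boldsymbol\beta\in\mathcal H^p}P_{\boldsymbol\beta}\{\mathcal S(\widehat\beta_i)\subset\mathcal C_\delta(\beta_i)\text{ for all }i\}\ge1-\alpha.\tag{2.1}$$

For $\delta=0$, the estimate must vanish on the interior of every zero region. For $\delta=1$, only global sparsity is required. Intermediate values allow a location error of $\delta$, in the spirit of the $\delta$-local sparsity of Bodelet et al. (2026).

The zero estimator satisfies (2.1), so we also ask that relevant covariates be retained. We say that $\widehat{\boldsymbol\beta}$ *selects at level $\rho$* if

$$\inf_{\boldsymbol\beta\in\mathcal H^p}P_{\boldsymbol\beta}\{\widehat\beta_i\not\equiv0\text{ for all }i\text{ with }\|\beta_i\|_2\ge\rho\}\ge1-\alpha.\tag{2.2}$$

The *selection threshold* $\rho_n^*(\delta,\alpha)$ is the infimum of those $\rho$ for which one estimator satisfies both (2.1) and (2.2).

### 2.2. A windowed chi-square estimator

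Divide $[0,1]$ into $K=Mm$ equal cells $I_1,\ldots,I_K$, closed on the left. Group them into $M$ windows of $m$ consecutive cells. Let $\boldsymbol P$ be an orthonormal basis, in $L_2[0,1]$, of the polynomials of degree less than $J$. We use only the first observation of each subject, which avoids modeling the correlation.

**Step 1.** In each cell $I_j$, regress $y$ on $\boldsymbol x\otimes\boldsymbol P(Kt-j+1)$. If some Gram matrix has an eigenvalue below $n/(C_0K)$, return zero. Otherwise, let $\widehat a_{ij}\in\mathbb R^J$ be the coefficients for covariate $i$. Let $\widehat\sigma^2$ be the pooled residual sum of squares divided by $n-pJK$.

**Step 2.** Write the $i$th diagonal block of the $j$th inverse Gram matrix as $(C_0K/n)\Gamma_{ij}$, so that $\Gamma_{ij}\preceq I$. Draw independent $\zeta_{ij}\sim N(0,I-\Gamma_{ij})$, and set

$$Z_{ij}=\widehat a_{ij}/\widehat\tau+\zeta_{ij},\qquad\widehat\tau^2=C_0K\widehat\sigma^2/n.$$

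**Step 3.** Flag a window for covariate $i$ if the sum of $\|Z_{ij}\|^2$ over its cells exceeds $q$.

**Step 4.** Set $\widehat\beta_i=1/n$ on the flagged windows and $\widehat\beta_i=0$ elsewhere.

Step 2 equalizes the variances, which matters because the procedure relies on small changes in tail probabilities.

The output can be combined with any $(\delta,\alpha)$-sparsistent estimator $\widetilde{\boldsymbol\beta}$, by substituting $\widehat\beta_i$ whenever $\widetilde\beta_i\equiv0$. The combination is $(\delta,2\alpha)$-sparsistent, inherits (2.2), and is within $1/n$ of $\widetilde{\boldsymbol\beta}$ in each coordinate. Hence, optimal selection requires no further loss of estimation accuracy.

### 2.3. Choice of tuning parameters

Put $A=\log(1/\alpha)$ and $\Lambda_\delta=A+\log\{1/(\delta\vee n^{-1})\}$. With $1/0=\infty$, define

$$R_n=\min\left\{\Big(\frac{A^2}{n\Lambda_\delta}\Big)^{\frac s{2s+1}},\Big(\frac{A^2}{n\delta\Lambda_\delta}\Big)^{\frac12}\right\}+\min\left\{\Big(\frac{A}{n\Lambda_\delta}\Big)^{\frac s{2s+1}},\Big(\frac{A^2}{n^2\delta\Lambda_\delta}\Big)^{\frac s{4s+1}}\right\}.\tag{2.3}$$

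We take

$$h=R_n^{1/s},\qquad m=\lceil(\delta\vee h)/h\rceil,\qquad M=\lceil1/(\delta\vee h)\rceil.\tag{2.4}$$

For a dimension $D$, define

$$\Lambda=A+\log M,\qquad r=\{\Lambda(D+\Lambda)\}^{1/2},\qquad\nu_*(D,M,\alpha)=\frac{A^2}{\Lambda}+\frac{AD}{r}.\tag{2.5}$$

Let $\chi^2_D(\nu)$ denote a chi-square variable with noncentrality $\nu$. With $D=Jm$ and $\alpha'=\alpha^2/(8p^2)$, the cutoff $q$ is the upper $\alpha'/M$ quantile of $\chi^2_D(C_1\nu_*(D,M,\alpha'))$. The constants $C_0$ and $C_1$ are sufficiently large, depending only on $s$, $L$, $p$, the exponent $a$ below, and the bounds in the assumptions.

## 3. Large-Sample Properties

Assumptions (A1)–(A3) require boundedly many visits, a bounded and nondegenerate random design, and Gaussian errors with constant variance and nondegenerate within-subject covariance. Throughout, $p$, $s$, $L$, and $a>0$ are fixed.

**Theorem 1** (Selection threshold)**.** *Suppose that* (A1)–(A3) *hold and $s>1/4$. There are positive constants $c,C,\alpha_0,n_0$ such that*

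$$cR_n\le\rho_n^*(\delta,\alpha)\le CR_n$$

*for all $n\ge n_0$, $\delta\in[0,1]$, and $n^{-a}\le\alpha\le\alpha_0$. The lower bound holds even if the design law and the error covariances are known. The estimator of Section 2 attains the upper bound using only bounds on them.*

At the two ends of the range of $\delta$, the theorem gives

$$\rho_n^*(1,\alpha)\asymp\Big(\frac{A}{n^2}\Big)^{\frac s{4s+1}},\qquad\rho_n^*(0,\alpha)\asymp\Big(\frac{A^2}{n\log n}\Big)^{\frac s{2s+1}}.\tag{3.1}$$

The first is the known testing rate. Applying (3.1) to each fixed $\alpha$, and then to a sequence $\alpha_n$ tending slowly to zero, gives the following criterion.

**Corollary 1** (Cost of unification)**.** *Under the assumptions of Theorem 1, some estimator satisfies* (2.1) *with $\delta=0$ and* (2.2) *at level $\rho_n$, for some $\alpha_n\to0$, if and only if $\rho_n(n\log n)^{s/(2s+1)}\to\infty$. For $\delta=1$, the corresponding condition is $\rho_nn^{2s/(4s+1)}\to\infty$.*

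Between these orders, one can establish that a covariate matters, but cannot reliably exhibit a single time at which it matters. The loss is not caused by imposing sparsistency on undetectable functions. For $\delta=0$, the lower bound persists when both requirements are imposed only for $\|\beta_1\|_2\ge cR_n$; see the end of Section S3.

The logarithm in the denominator has a simple explanation. A small shift $\mu$ multiplies the chance that a normal variable exceeds $(2\log K)^{1/2}$ by about $\exp\{\mu(2\log K)^{1/2}\}$. If a fixed fraction of $K$ cells is active, the most extreme cell is therefore likely to be active once $\mu\gg(\log K)^{-1/2}$. This happens even though each cell has a vanishing signal-to-noise ratio.

We next identify the constant. Assumption (A4) specifies uniform visit times, orthonormal covariates, and independent errors of known variance $\sigma^2$.

**Theorem 2** (Exact constant)**.** *Suppose that* (A1)–(A4) *hold, $0<s\le1$, and $n^{-a}\le\alpha=\alpha_n\to0$. Put*

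$$B=\frac{\log N}{2s+1},\qquad\Delta=(2B+2A)^{1/2}-(2B)^{1/2},\qquad\kappa=\frac{4s^2}{(s+1)(2s+1)}.$$

*Then $\rho_n^*(0,\alpha)/\rho_n^\circ\to1$, where*

$$\rho_n^\circ=L^{\frac1{2s+1}}\Big(\frac{\sigma^2\Delta^2}{\kappa N}\Big)^{\frac s{2s+1}}.$$

Replacing $\Delta$ by $(2B)^{1/2}$ gives the supremum-norm risk of Korostelev (1993), whose extremal function we use. When $A=o(\log n)$, we have $\Delta\sim A/(2B)^{1/2}$, so the selection threshold is of smaller order than that risk. We do not obtain the constant for $s>1$.

Finally, consider the estimator of Tu, Park and Wang (2020). It expands each coefficient in B-splines of fixed degree $d$ with $K_n$ equally spaced interior knots. With $\boldsymbol U$ the resulting design matrix and $0<\gamma<1$ fixed, it minimizes

$$\mathrm{pl}(\boldsymbol b)=\|\boldsymbol y-\boldsymbol U\boldsymbol b\|^2+\lambda_n\sum_{i=1}^p\sum_{g=1}^{K_n+1}\Big(\sum_{j=g}^{g+d}|b_{ij}|\Big)^\gamma.$$

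**Proposition 1** (Group bridge)**.** *Suppose that* (A1)–(A3) *hold, $K_n\asymp n^{1/5}$, and $\lambda_nK_n^{\gamma-1}n^{-\gamma/2}\to\infty$, which is their condition* (S2)*. For every fixed $C'$, the minimizer is zero with probability tending to one, uniformly over $\max_i\|\beta_i\|_\infty\le C'n^{-3/10}$.*

In particular, this estimator discards the constant coefficient $n^{-3/10}$. Neither this fact nor Theorem 1 contradicts their theorems, which concern a fixed $\boldsymbol\beta$. Table 1 compares the orders for their smoothness class.

Table 1. Selection thresholds for $s=2$ under (A1)–(A3). The error probability is small and fixed unless stated otherwise.

| Requirement or method | Order of the threshold |
|---|---|
| Global sparsity only | $n^{-4/9}$ |
| Local sparsity with tolerance $\delta$ | $\min[(n\log n)^{-2/5},\{n^2\delta\log(e/\delta)\}^{-2/9}]$ |
| Full functional sparsity | $(n\log n)^{-2/5}$ |
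| Full functional sparsity, $\alpha=n^{-a}$ | $(\log n/n)^{2/5}$ |
| Group bridge as in Proposition 1 | at least $n^{-3/10}$ |

## Supplementary Material

### S1. Assumptions and design bounds

The *design* is the collection of all $(t_{kl},\boldsymbol x_{kl})$. The joint law of the design and errors does not depend on $\boldsymbol\beta$. The letters $c,C$ denote positive constants that may change between lines and do not depend on $n$, $\delta$, $\alpha$, or $\boldsymbol\beta$.

**(A1)** Subjects are independent, the $n_k$ are nonrandom with $1\le n_k\le C$, and each $t_{kl}$ has a density between $c$ and $C$ on $[0,1]$.

**(A2)** $\|\boldsymbol x_{kl}\|\le C$ and $E(\boldsymbol x_{kl}\boldsymbol x_{kl}^T\mid t_{kl})\succeq cI$.

**(A3)** Given the design, the subjects' error vectors are independent $N(0,V_k)$. Each $V_k$ has all diagonal entries equal to $\sigma^2\le C$, and $V_k\succeq\sigma_0^2I$ for a constant $\sigma_0>0$.

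**(A4)** Each $t_{kl}$ is uniform, $E(\boldsymbol x_{kl}\boldsymbol x_{kl}^T\mid t_{kl})=I$, and $V_k=\sigma^2I$ with $\sigma$ known.

Suppose that $|g(t,\boldsymbol x)|\le C$ and that $g$ vanishes for $t$ outside an interval of length $C/K$. Each subject contributes to $\Sigma_g=\sum_{k,l}g(t_{kl},\boldsymbol x_{kl})$ a bounded term with variance $O(1/K)$. Bernstein's inequality gives

$$P(|\Sigma_g-E\Sigma_g|>\eta n/K)\le2\exp(-c\eta^2n/K),\qquad0<\eta\le1.\tag{S.1}$$

The same holds for sums over first observations only.

We apply (S.1) with fixed $\eta$ to $O(K)$ functions, always with $K\le n^{1-c}$. All the resulting bounds hold on a design event $\mathcal D$ with $P(\mathcal D^c)=o(n^{-a})$. In particular, on $\mathcal D$ every cell contains at most $Cn/K$ observations. Applying (S.1) entrywise, we may also assume that every cellwise polynomial Gram matrix is at least $nI/(C_0K)$.

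### S2. Two lemmas

**Lemma 1.** *Let $s>1/4$ and $1\le A\le a\log n$. Choose $h,m,M$ by* (2.4)*, with $M$ rounded either up or down, and put $K=Mm$. For large $n$, we have $K^{-s}\asymp R_n$ and $n^c\le K\le n^{1-c}$. If $D\asymp m$ and $\log(1/\alpha')\asymp A$, then*

$$\nu_*(D,M,\alpha')\asymp mnK^{-2s-1}.$$

*Proof.* From (2.3),

$$c(n^2\log n)^{-s/(4s+1)}\le R_n\le C(\log n/n)^{s/(2s+1)}.$$

Since $K\asymp1/h$ and $s>1/4$, the first claims follow.

Next, $A+\log M\asymp\Lambda_\delta$. This is immediate if $\delta\ge h$, and otherwise both sides have order $\log n$. As $m\asymp1\vee(\delta/h)$,

$$\frac{\nu_*}{m}\asymp\min\Big\{\frac{A^2}{\Lambda_\delta},\frac{A^2h}{\delta\Lambda_\delta}\Big\}+\min\Big\{\frac A{\Lambda_\delta},\frac{Ah^{1/2}}{(\delta\Lambda_\delta)^{1/2}}\Big\}.$$

Divide by $nh^{2s+1}$. Each of the four entries becomes a fixed positive power of the ratio of the corresponding entry of (2.3) to $h^s=R_n$. Both minima are then at most one, and at least one is bounded away from zero. ∎

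We use the following bounds from Birgé (2001, Lemma 8.1). For $X\sim\chi^2_D(\nu)$ and $x>0$,

$$P\{X\ge D+\nu+2\sqrt{(D+2\nu)x}+2x\}\le e^{-x},\qquad P\{X\le D+\nu-2\sqrt{(D+2\nu)x}\}\le e^{-x}.\tag{S.2}$$

The quantities in (2.5) satisfy $\Lambda\le r\le D+\Lambda$, $D\Lambda\le r^2$, and $\nu_*\le2r$.

**Lemma 2.** *There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$, $D,M\ge1$, and $C_1\ge1$, and define $q$ by $P\{\chi^2_D(C_1\nu_*)>q\}=\alpha/M$. There is $C_2$, depending only on $C_1$, such that independent variables $X_w\sim\chi^2_D(\nu_w)$, $w=1,\ldots,M$, satisfy*

$$P(\max_wX_w\le q)\le\alpha\quad\text{whenever}\quad M^{-1}\sum_w\nu_w\ge C_2\nu_*.$$

*Proof.* Write $G(\nu)=P\{\chi^2_D(\nu)>q\}$. This function is increasing, and $G(C_1\nu_*)=e^{-\Lambda}$.

*Location of the cutoff.* We claim that

$$c_0r\le q-D\le Cr.\tag{S.3}$$

The upper bound follows from (S.2). For the lower bound, we use $G(0)\le e^{-\Lambda}$.

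If $D\le\Lambda/2$, then $P(\chi_D^2>\Lambda)\ge P(\chi_1^2>\Lambda)>e^{-\Lambda}$ for large $\Lambda$. Hence $q-D\ge\Lambda/2\ge cr$.

If $D>\Lambda/2$, let $p_0=\inf_{j\ge1}P(\chi_j^2>j+\sqrt j)$, which is positive by the central limit theorem. Split the $D$ coordinates into $k=\lfloor\Lambda/\{2+\log(1/p_0)\}\rfloor$ groups, each of size at least $D/(2k)$. Then

$$P\{\chi_D^2>D+(kD/2)^{1/2}\}\ge p_0^k>e^{-\Lambda}.$$

Since $kD\asymp r^2$, (S.3) follows.

*Growth of the tail probability.* Let $f_\nu$ be the density of $\chi^2_D(\nu)$. Its Poisson mixture representation gives

$$\partial_\nu\log f_\nu(y)=-\frac12+\frac{EY}{\nu},\qquad\text{where}\quad P(Y=k)\propto\frac{z^k}{k!\,\Gamma(k+D/2)},\quad z=\frac{\nu y}4.$$

Put $g(k)=z/(k+D/2)$, so that $(k+1)P(Y=k+1)=g(k)P(Y=k)$. Then $EY=Eg(Y)$. Because $g$ is decreasing,

$$E\{Y(Y-1)\}=E\{Yg(Y)\}\le(EY)^2.$$

The recursion also gives $z=E\{Y(Y-1+D/2)\}$, and so $z\le(EY)^2+(D/2)EY$.

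For $y\ge q$, it follows that $EY\ge k_0$, where $k_0>0$ solves $k_0^2+Dk_0/2=\nu q/4$. This root satisfies $k_0\le\sqrt{\nu q}/2$ and

$$(k_0-\nu/2)(k_0+\nu/2+D/2)=\nu(q-D-\nu)/4.$$

Integrating over $y>q$ yields

$$(\log G)'(\nu)\ge\frac{q-D-\nu}{2D+4\sqrt{\nu q}},\qquad0<\nu\le q-D.\tag{S.4}$$

*Summation over windows.* By (S.2) and (S.3), there is $C_3$ such that $\nu_w\ge C_3r$ implies $P(X_w\le q)\le e^{-\Lambda}\le\alpha$. We may therefore assume that every $\nu_w<C_3r$.

Put $x_w=\nu_w/\nu_*$ and $\nu=\nu_w\min\{1,c_0/(2C_3)\}$, so that $\nu\le(q-D)/2$. If $x_w$ exceeds a large constant, then $\nu/2\ge C_1\nu_*$. Integrate (S.4) over $[\nu/2,\nu]$ and use $q\le Cr^2/\Lambda$ to get

$$\log\frac{G(\nu_w)}{G(C_1\nu_*)}\ge c\min\Big\{\frac{\nu r}{D},\sqrt{\nu\Lambda}\Big\}\ge cA\sqrt{x_w}.$$

The last step uses $\nu_*\ge AD/r$ and $\nu_*\ge A^2/\Lambda$. Hence there is a constant $x_0$ such that

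$$G(\nu_w)\ge M^{-1}\exp\{A(c\sqrt{x_w}-1)\}\ge Ax_w/M\qquad\text{when }x_w\ge x_0.$$

Take $C_2=x_0+1$. The values $x_w\ge x_0$ then sum to at least $M$, so $\sum_wG(\nu_w)\ge A$. Therefore $\prod_w\{1-G(\nu_w)\}\le e^{-A}$. ∎

### S3. Proof of Theorem 1

**Upper bound.** Condition on a design in $\mathcal D$. Let $a_{ij}$ be the mean of $\widehat a_{ij}$, and let $\bar\beta_i$ be the piecewise polynomial with these coefficients. Least squares reproduces the Taylor polynomials of $\boldsymbol\beta$, whose remainders are $O(K^{-s})$. The bounds on the counts and Gram matrices therefore give

$$\|\bar\beta_i-\beta_i\|_\infty\le CK^{-s},\qquad\|\bar\beta_i\|_2^2=K^{-1}\sum_j\|a_{ij}\|^2.\tag{S.5}$$

The errors used by the estimator are independent $N(0,\sigma^2)$, so $\widehat\sigma$ is independent of the $\widehat a_{ij}$. The residual sum of squares divided by $\sigma^2$ is chi-square with $n-pJK$ degrees of freedom and noncentrality $O(nK^{-2s})$. By (S.2), with probability $1-o(n^{-a})$,

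$$|\sigma^2/\widehat\sigma^2-1|\le\eta_n:=C\{(\log n/n)^{1/2}+K^{-2s}\}.$$

Condition also on such a value of $\widehat\sigma$. Lemma 1 and $s>1/4$ give $K\eta_n^2\to0$.

For fixed $i$, the $Z_{ij}$ are now independent normal vectors with means $a_{ij}/\widehat\tau$ and covariances $I+(\sigma^2/\widehat\sigma^2-1)\Gamma_{ij}$. Let $Q$ be the law with the same means and identity covariances. The likelihood ratio of $N(0,v)$ to $N(0,1)$ has second moment $\{1-(v-1)^2\}^{-1/2}$. Thus, the likelihood ratio with respect to $Q$ has second moment at most $(1-\eta_n^2)^{-JK/2}\le2$. By the Cauchy–Schwarz inequality, an event of $Q$-probability at most $\alpha'$ has conditional probability at most $(2\alpha')^{1/2}=\alpha/(2p)$.

Under $Q$, the window statistics are independent $\chi^2_D(\nu_w)$, where $\nu_w$ is the sum of $\|a_{ij}\|^2/\widehat\tau^2$ over window $w$. Suppose that this window contains a point outside $\mathcal C_\delta(\beta_i)$. There are two cases.

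- If $\delta>h$, the window has length at most $\delta$, so $\beta_i$ vanishes on it.
- If $\delta\le h$, the window is a single cell, and $\beta_i$ vanishes near one of its points. Taylor's theorem gives $|\beta_i|\le LK^{-s}$ on the cell.

In both cases, (S.5) and Lemma 1 give $\nu_w\le CmnK^{-2s-1}\le C_1\nu_*(D,M,\alpha')$. The $Q$-probability of flagging any such window is at most $\alpha'$.

On the other hand, (S.5) gives

$$M^{-1}\sum_w\nu_w\ge c\,\frac{mn}K\,(\|\beta_i\|_2-CK^{-s})_+^2.$$

This exceeds $C_2\nu_*(D,M,\alpha')$ when $\|\beta_i\|_2\ge CR_n$, with $C$ large. By Lemma 2, the $Q$-probability of flagging no window is then at most $\alpha'$. Summing over $i$ and adding the exceptional probabilities proves (2.1) and (2.2).

**Lower bound.** Choose $h,m,M$ by (2.4), but round $M$ down, so that each window has length at least $\delta$. Use (2.5) with $D=m$.

*The prior.* We take Ingster's random-sign prior and switch off whole windows at random. Fix a smooth $\phi$ supported in $[1/4,3/4]$ with $\|\phi\|_2=1$, and put $\phi_j(t)=K^{-s}\phi(Kt-j+1)$. Set $\beta_i=0$ for $i\ge2$, and

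$$\beta_1=c_*\sum_{j=1}^K\omega_{w(j)}\varsigma_j\phi_j.$$

Here $w(j)$ is the window containing cell $j$. The $\omega_w$ are uniform on $\{0,1\}$, the $\varsigma_j$ are uniform on $\{-1,1\}$, and all are independent. For small $c_*$, every such function lies in $\mathcal H$. Probabilities below include the prior.

*Reduction to a sequence model.* We may take $V_k=\sigma_0^2I$, because adding independent $N(0,V_k-\sigma_0^2I)$ noise recovers the original model. Given the design, the normalized sums $\sum_{k,l}x_{kl,1}\phi_j(t_{kl})y_{kl}$ are sufficient. They are independent $N(\mu_j\omega_{w(j)}\varsigma_j,1)$, and on $\mathcal D$,

$$\mu_j^2\le\mu^2:=Cc_*^2nK^{-2s-1}.$$

They can be simulated from independent $Z_j\sim N(\mu\omega_{w(j)}\varsigma_j,1)$ by rescaling and adding noise. On $\mathcal D$, we may therefore regard the estimator as a function of $Z$ and of randomness independent of $(Z,\omega,\varsigma)$. By Lemma 1, $\nu:=m\mu^2\le\varepsilon\nu_*$, where $\varepsilon\le1$ can be made arbitrarily small through $c_*$.

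*No window is convincingly active.* Let $Z_{(w)}$ collect the coordinates in window $w$. Given $Z$, the $\omega_w$ are independent, and the odds of $\omega_w=1$ are

$$O_w=\prod_{j:w(j)=w}e^{-\mu^2/2}\cosh(\mu Z_j).$$

By (S.2), with probability at least $1-\alpha$, every window satisfies $\|Z_{(w)}\|^2\le m+Cr$. On this event, the inequality $\log\cosh x\le\min(x^2/2,|x|)$ gives

$$\log O_w\le C\min\big[\nu r/m,\ \{\nu(m+\Lambda)\}^{1/2}\big].$$

If $Am/r\ge A^2/\Lambda$, the first entry is at most $2\varepsilon A$. Otherwise $m<r$, which implies $m\le2\Lambda$, and the second entry is at most $(6\varepsilon)^{1/2}A$. For small $c_*$, we conclude that $O_w\le e^{A/6}$ for every $w$. Any three windows are then all inactive with posterior probability at least

$$(1+e^{A/6})^{-3}\ge\alpha^{1/2}/8.$$

*Conclusion.* Suppose that an estimator satisfies (2.1) and (2.2) with $\rho=c_*K^{-s}/2$. With probability at least $1/2$, at least half the windows are active, and then $\|\beta_1\|_2\ge\rho$. Hence $P(\widehat\beta_1\not\equiv0)\ge(1-\alpha)/2$.

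When $\widehat\beta_1\not\equiv0$, let $\widehat t$ be the first rational, in a fixed enumeration, at which it is nonzero. If the window containing $\widehat t$ and its neighbors are inactive, then $\widehat t\notin\mathcal C_\delta(\beta_1)$. For small $\alpha_0$ and large $n$, (2.1) therefore implies

$$\alpha\ge\frac{\alpha^{1/2}}8\Big\{\frac{1-\alpha}2-\alpha-P(\mathcal D^c)\Big\}\ge\frac{\alpha^{1/2}}{32}.\tag{S.6}$$

This is false for $\alpha\le2^{-13}$. Since $\rho\asymp R_n$, the theorem follows. ∎

When $\delta=0$, we have $M\ge n^c$. The event $\|\beta_1\|_2<\rho$ means that fewer than $M/4$ windows are active, and has prior probability at most $e^{-M/8}\le\alpha$. If (2.1) is imposed only for $\|\beta_1\|_2\ge\rho$, the left side of (S.6) becomes $2\alpha$, and the contradiction remains.

### S4. Proof of Theorem 2

Fix a small $\varepsilon>0$, and then a large integer $m$. Constants in this section may depend on both. Put $\rho=(1-\varepsilon)\rho_n^\circ$ for the lower bound and $\rho=(1+\varepsilon)\rho_n^\circ$ for the upper bound. Let $h=(\rho/L)^{1/s}$, and use $K=\lceil m/h\rceil$ equal cells. Then $\log K\sim B$, and

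$$\kappa=\int_{-1}^1(1-|x|^s)^2dx,\qquad\frac{N\kappa\rho^2h}{\sigma^2}=(1\mp\varepsilon)^{2+1/s}\Delta^2,\qquad\Delta\sqrt{2B}+\frac{\Delta^2}2=A.\tag{S.7}$$

**Lower bound.** We insert short zero intervals at random into a constant function. Let $I_j^+$ be the closed $1/K$-neighborhood of $I_j$. Let the $\omega_j$ be independent Bernoulli variables with mean $\pi_0=\varepsilon/(4m+10)$. Take $\beta_i=0$ for $i\ge2$, and let $\beta_1$ be

$$f_\omega(t)=\min\Big\{\rho,\ \min_{j:\omega_j=1}L\,\mathrm{dist}(t,I_j^+)^s\Big\}.$$

Because $s\le1$, this function belongs to $\mathcal H$. If $\omega_j=1$, then $I_j$ is disjoint from $\mathcal C(f_\omega)$. The expected length of $\{f_\omega<\rho\}$ is at most $\pi_0(2hK+3)\le\varepsilon/2$. By Markov's inequality, $\|f_\omega\|_2\ge(1-\varepsilon)\rho$ with probability at least $1/2$.

Switching $\omega_j$ from zero to one changes $f_\omega$ pointwise by at most

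$$\psi_j(t)=\{\rho-L\,\mathrm{dist}(t,I_j^+)^s\}_+,\qquad\text{and}\qquad\|\psi_j\|_2^2\le\rho^2h(\kappa+3/m).$$

For large $m$, (S.1) and (S.7) show that, on $\mathcal D$,

$$\sigma^{-2}\sum_{k,l}x_{kl,1}^2\psi_j(t_{kl})^2\le(1-\varepsilon)^2\Delta^2\qquad\text{for all }j.$$

Given such a design and $\omega$, the likelihood ratio for this switch has the form $\mathrm{LR}_j=\exp(b_j\xi_j-b_j^2/2)$. Here $0\le b_j\le(1-\varepsilon)\Delta$, and $\xi_j$ is standard normal under $f_\omega$. By a union bound, all $\xi_j\ge-(2\log K)^{1/2}$ with probability $1-o(1)$, uniformly in $\omega$. On that event, (S.7) gives $\mathrm{LR}_j\ge\alpha^{1-\varepsilon/2}$ for all $j$ with $\omega_j=0$, once $n$ is large.

Suppose that an estimator satisfies (2.1) with $\delta=0$ and selects at level $(1-\varepsilon)\rho$. Let $\widehat j$ be the cell containing the point $\widehat t$ of Section S3. It is defined with probability at least $(1-\alpha)/2$. Changing measure one coordinate at a time gives

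$$\begin{aligned}\alpha\ge\sum_jP(\widehat j=j,\omega_j=1)&=\frac{\pi_0}{1-\pi_0}\sum_jE\big[\mathrm{LR}_j\mathbf 1\{\widehat j=j,\omega_j=0\}\big]\\&\ge\pi_0\,\alpha^{1-\varepsilon/2}\Big\{\frac{1-\alpha}2-\alpha-o(1)\Big\}.\end{aligned}$$

This is impossible as $\alpha\to0$. Hence $\rho_n^*(0,\alpha)\ge(1-\varepsilon)^2\rho_n^\circ$ for large $n$.

**Upper bound.** *The estimator.* Regress $y$ on $\boldsymbol x$ within each cell, using all observations, and fix a covariate $i$. By (S.1) and (A4), on $\mathcal D$ the estimate in each cell has variance at most $\tau^2=(1+1/m)\sigma^2K/N$. Return zero off $\mathcal D$. The mean $a_j$ of the estimate in cell $j$ satisfies

$$\sup_{t\in I_j}|a_j-\beta_i(t)|\le\eta\rho,\qquad\eta=C_4m^{-s},\tag{S.8}$$

where $C_4$ does not depend on $m$. Add independent normal noise to bring each variance to $\tau^2$, and divide by $\tau$. This gives independent $Z_j\sim N(\theta_j,1)$, with $\theta_j=a_j/\tau$.

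Put $D=2m+1$, and define the box

$$\mathcal B=\prod_{k=-m}^m[-w_k,w_k],\qquad w_k=(\rho/\tau)\{(|k|/m)^s+\eta\}.$$

For $m<j\le K-m$, let $T_j$ and $d_j$ be the Euclidean distances from $(Z_{j+k})_{|k|\le m}$ and $(\theta_{j+k})_{|k|\le m}$, respectively, to $\mathcal B$. Write $\bar F(y)=P(\chi_D>y)$, and define $u$ by $\bar F(u)=\alpha/(2pK)$. Flag $I_j$ when $T_j>u$, and set $\widehat\beta_i=1/n$ on the flagged cells and zero elsewhere.

If $\beta_i$ has a zero in $I_j$, then (S.8) and the Hölder condition give $d_j=0$. In that case $P(T_j>u)\le\bar F(u)$, and a union bound proves (2.1).

It remains to prove (2.2), so suppose that $\|\beta_i\|_2\ge\rho$. By (S.7),

$$\frac{\rho^2}{\tau^2}\sim\frac{(1+\varepsilon)^{2+1/s}\Delta^2}{(m+1)\kappa},\qquad\text{and hence}\qquad\|w\|\le C\Delta.\tag{S.9}$$

*The distances are large on average.* Put $v_j=|a_j|/\rho$. By (S.8), $K^{-1}\sum_jv_j^2\ge(1-\eta)^2$ and $|v_j-v_{j'}|\le2\eta+|j-j'|$. Let $\bar v^2$ be the average of $v_j^2$ over the interior indices $2m<j\le K-2m$.

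Comparing each of the other $4m$ indices with its $\lfloor K^{1/3}\rfloor$ nearest interior indices gives $v_j^2\le CK^{2/3}(1+\bar v^2)$. Thus $(1-\eta)^2\le\bar v^2+o(1)(1+\bar v^2)$, and $\bar v\ge1-2\eta$ for large $n$.

By the triangle inequality, the interior average of $(v_j-b)_+^2$ is at least $(\bar v-b)_+^2$ for every $b\ge0$. Since $d_j^2=\sum_k(|\theta_{j+k}|-w_k)_+^2$, we obtain

$$\sum_jd_j^2\ge(K-4m)\frac{\rho^2}{\tau^2}\sum_{|k|\le m}\{1-3\eta-(|k|/m)^s\}_+^2\ge K(1+\varepsilon)^2\Delta^2.$$

The last step holds for large $m$ and $n$ by (S.9), because the sum over $k$, divided by $m+1$, tends to $\kappa$ as $m\to\infty$. Consequently, the set $\mathcal J=\{j:d_j\ge(1+\varepsilon/2)\Delta\}$ satisfies

$$\sum_{j\in\mathcal J}d_j^2\ge\varepsilon K\Delta^2.\tag{S.10}$$

*The chance of flagging one cell.* Fix $j\in\mathcal J$, and write its data vector as $\theta+\xi$, with $\xi\sim N(0,I_D)$. For a unit vector $e$, put $\varphi(e)=e^T\theta-\sum_kw_k|e_k|$. The dual formula for the distance to a convex set gives

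$$\max_e\varphi(e)=d_j,\qquad T_j\ge e^T\xi+\varphi(e).$$

The Lipschitz constant of $\varphi$ is at most $\|\theta\|+\|w\|\le d_j+2\|w\|\le Cd_j$. Hence $\varphi\ge(1-\varepsilon/8)d_j$ on a spherical cap of fixed radius. Take $e=\xi/\|\xi\|$, which is uniform and independent of $\|\xi\|$. It follows that

$$P(T_j>u)\ge c\,\bar F\{u-(1-\varepsilon/8)d_j\}.\tag{S.11}$$

For $y\ge1$, we have $\bar F(y)\asymp y^{D-2}e^{-y^2/2}$. Therefore $u^2\sim2(A+B)$ and $u\Delta-\Delta^2/2\sim A$. Because $A\le a\log n$, there is $c_1\in(0,1/2)$, depending only on $a$ and $s$, such that $(1+\varepsilon)\Delta\le(1-c_1)u$ for small $\varepsilon$ and large $n$. Moreover,

$$\bar F(u-x)\ge cK^{-1}\exp(-A+ux-x^2/2),\qquad0\le x\le(1-c_1)u.\tag{S.12}$$

We combine (S.11) and (S.12), choosing $x\le(1-\varepsilon/8)d_j$ as follows.

- If $d_j\le20\Delta$, take $x=(1+\varepsilon/4)\Delta$. Then $ux-x^2/2\ge u\Delta-\Delta^2/2+\varepsilon c_1u\Delta/4\ge(1+c_2)A$, for a constant $c_2\in(0,1)$.
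- If $20\Delta<d_j\le2u$, take $x=d_j/4$. Then $ux-x^2/2\ge3ud_j/16\ge Ad_j/(6\Delta)$.

In both cases,

$$P(T_j>u)\ge cK^{-1}e^{c_2A}(d_j/\Delta)^2.\tag{S.13}$$

*Conclusion.* If some $d_j>2u$, then $T_j\ge d_j-\|\xi\|$, so this cell is flagged with probability at least $1-\bar F(u)$. Otherwise, (S.10) and (S.13) give $\sum_jP(T_j>u)\ge ce^{c_2A}$. Some residue class modulo $D$ carries at least a fraction $1/D$ of this sum, and the $T_j$ within a class are independent. The probability of no flag is thus at most $\exp(-ce^{c_2A})$, which is below $\alpha/(2p)$ because $A\to\infty$.

Summing over $i$ and adding $P(\mathcal D^c)$ proves (2.2) at level $(1+\varepsilon)\rho_n^\circ$. Letting $\varepsilon\to0$ completes the proof. ∎

### S5. Proof of Proposition 1

Write $K=K_n$. A spline on equally spaced knots with B-spline coefficient vector $b$ has squared $L_2$-norm at least $c\|b\|^2/K$ (de Boor (2001)). With the cellwise Gram bounds for degree $d$, this gives $\boldsymbol U^T\boldsymbol U\succeq c(n/K)I$ on $\mathcal D$.

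Next, $E\|\boldsymbol U^T\boldsymbol\epsilon\|^2\le CE\,\mathrm{tr}(\boldsymbol U^T\boldsymbol U)\le Cn$. On $\mathcal D$, the signal contributes at most $C(n/K)\max_i\|\beta_i\|_\infty=O(n^{1/2})$ to each entry of $\boldsymbol U^T\boldsymbol y$. Hence $\|\boldsymbol U^T\boldsymbol y\|_\infty=O_p(n^{1/2})$, uniformly over the stated class.

Each group term in the penalty is at least the average of $|b_{ij}|^\gamma$ over that group, and every coefficient belongs to a group. Therefore

$$\mathrm{pl}(\boldsymbol b)-\mathrm{pl}(\boldsymbol 0)\ge\sum_{b_{ij}\ne0}|b_{ij}|\Big\{\frac{cn}K|b_{ij}|+\frac{\lambda_n}{d+1}|b_{ij}|^{\gamma-1}-2\|\boldsymbol U^T\boldsymbol y\|_\infty\Big\}.$$

Put $b_0=(\lambda_nK/n)^{1/(2-\gamma)}$. The first term in braces is at least $cnb_0/K$ when $|b_{ij}|\ge b_0$, and the second is at least $cnb_0/K$ otherwise. Finally,

$$(n^{1/2}b_0/K)^{2-\gamma}=\lambda_nK^{\gamma-1}n^{-\gamma/2}\to\infty,$$

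so $nb_0/K\gg n^{1/2}$. With probability tending to one, $\mathrm{pl}(\boldsymbol b)>\mathrm{pl}(\boldsymbol 0)$ for every $\boldsymbol b\ne\boldsymbol 0$. ∎
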